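# A sharp leverage threshold for the efficiency of rank regression with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Wilcoxon rank regression is recommended because its efficiency relative to least squares, $12\sigma^2\tau^2$, is never below 0.864. This formula is derived for a fixed number of parameters, but it is applied to spline and other models whose dimension $p$ grows. We determine when that is justified for deterministic designs restricted only by a bound $h$ on the leverages. The errors are independent and identically distributed, with finite variance and a Lipschitz density whose derivative is square integrable. Efficiency is the limit in probability of the ratio of squared errors of the centred fitted values. If $p\to\infty$ and $ph^3\to\lambda$, the worst efficiency over all sample sizes and designs is exactly $12\sigma^2\tau^2/(1+3\lambda\kappa^4/16)$, where $\kappa$ is a skewness coefficient. For $\kappa\ne0$, the classical formula therefore holds for all designs if and only if $ph^3\to0$. If $ph^3\to\infty$, the efficiency can tend to zero although every leverage does. The bound 0.864 itself survives up to a positive and finite critical value of $\lambda$. One additional least-squares fit restores the classical efficiency whenever $h\log^9p\to0$. The results allow approximation errors as large as the stochastic error, and are applied to rank-based spline estimators of varying coefficient models.

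**Keywords** Asymptotic relative efficiency · Hodges–Lehmann bound · Increasing dimension · Leverage · Rank regression · Varying coefficient model

## 1 Introduction

Consider the regression model

$$Y=\mu+\varepsilon, \tag{1}$$

where $\mu\in\mathbb R^n$ is nonrandom and the errors are independent with distribution function $F$, density $f$ and variance $\sigma^2$. The mean is fitted from a linear space $V$ of dimension $p+1$ that contains the constants. A leading example is the varying coefficient model. There $V$ is spanned by products of covariates and B-splines, so $p$ has to grow with $n$.

The Wilcoxon rank estimator (Jurečková 1971; Jaeckel 1972) is a standard robust alternative to least squares (LS). For fixed $p$ and vanishing leverages, its asymptotic relative efficiency (ARE) is $12\sigma^2\tau^2$, where $\tau=\int f^2$ (Heiler and Willers 1988; Hettmansperger and McKean 1998). Hodges and Lehmann (1956) proved that this number is at least $108/125=0.864$, so little seems to be risked by using ranks. Wang et al. (2009) carried the argument to local fits of varying coefficient models. Feng et al. (2015) carried it to spline fits, and asked what happens when the number of covariates diverges. Wang et al. (2020) studied sparse rank regression, and Tu et al. (2026) obtained Bahadur representations with explicit remainders for general scores.

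The expected squared error of the centred LS fit is $\sigma^2p$ for every design. Robust fits have no such property. Huber (1973) introduced asymptotics in terms of $p$ and the maximal leverage $h$, and found that skewed errors give M-estimators a bias governed by the leverages. Sufficient conditions for the classical theory were given by Yohai and Maronna (1979), Portnoy (1984), Mammen (1989) and He and Shao (2000). Mammen's expansions require $hn^{1/3}\log^{2/3}n\to0$, which for $h\asymp p/n$ restricts $p$ to below $n^{2/3}$. Portnoy allows larger $p$ under further conditions on the rows of the design. For random designs with $p$ proportional to $n$, exact risks of M-estimators were found by El Karoui et al. (2013) and Donoho and Montanari (2016). We know of no result that identifies the range of validity of the ARE formula over deterministic designs. Nor do we know an example in which the Hodges–Lehmann bound fails while the leverages vanish.

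In this paper we settle both points for smooth error densities. Let

$$\kappa=\frac1\tau\int(2F-1)f^2 ,$$

which lies in $(-1,1)$ and is zero for symmetric errors. Assume that $p\to\infty$, $h\log^9p\to0$ and $\limsup p/(nh)<1$. We show that the largest squared error of the rank fit, over all designs with given $n$, $p$ and $h$, is

$$\frac{p}{12\tau^2}\left\{1+\frac{3}{16}\,\kappa^4\,ph\Big(h-\frac pn\Big)^2+o_p(1+ph^3)\right\}. \tag{2}$$

So the relevant quantity is $ph^3$. When the leverages are of order $p/n$, the boundary is $p\asymp n^{3/4}$.

The second term of (2) is not the square of Huber's bias, which is only $O(ph)$ and hence negligible. It arises because rank scores are bounded. The small biases of many parameters can jointly push a few fitted values so far that their scores saturate, and those observations then offer no further resistance. A quadratic approximation of the loss cannot show this effect. We derive a nonquadratic one that does.

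Section 2 gives this approximation and the resulting error bounds. Section 3 proves their sharpness and treats the Hodges–Lehmann bound, a safeguarded estimator and varying coefficient models. Section 4 evaluates the constants, and Sect. 5 contains some remarks. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The estimation procedure

Write $|\cdot|$ for the Euclidean norm. Ranks do not identify an additive constant, so we work in $V_0=V\cap\mathbf 1^\perp$, which has dimension $p$. Let $P$ be the orthogonal projection on $V_0$, and call $h_i=P_{ii}$ the leverages. Decompose

$$\mu=\bar\mu\mathbf 1+\mu_0+\Delta,\qquad \mu_0=P\mu,\qquad \Delta\perp V,$$

so that $\Delta$ is the approximation error. The LS estimator of $\mu_0$ is $\hat\mu_{LS}=PY$. The rank estimator $\hat\mu$ is any minimizer over $m\in V_0$ of

$$Q_n(m)=\frac1n\sum_{i<j}\big|(Y_i-m_i)-(Y_j-m_j)\big| .$$

### 2.2 Asymptotic properties

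The error law is fixed, while $n$, $V$ and $\mu$ vary along an arbitrary sequence. We use the following conditions.

(C1) The errors are independent and identically distributed with $E|\varepsilon_1|<\infty$. The density $f$ is Lipschitz and $\int f'^2<\infty$.

(C2) $p\to\infty$ and $\max_ih_i\le h$, where $h\ge p^{-1/2}$ and $h\log^9p\to0$.

(C3) $\|\Delta\|_\infty=O(\sqrt h)$ and $|\Delta|^2=O(p)$.

*Remark 1* Condition (C2) is the only assumption on the design. Since $h$ is merely an upper bound, the requirement $h\ge p^{-1/2}$ excludes no design. Note that $p/n\le h$, because $\sum_ih_i=p$. Condition (C3) permits a squared bias of the same order as the variance.

Let $\psi=2F-1$, acting coordinatewise on vectors. The classical linear approximation to $\hat\mu-\mu_0$ is

$$v_0=P\psi(\varepsilon)/(2\tau).$$

With $\eta=\varepsilon_1-\varepsilon_2$, put $G(t)=E|\eta-t|-E|\eta|$. This function is even and convex. It behaves like $\tau t^2$ near zero and like $|t|$ at infinity. Define

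$$L_n(u)=\sum_iG(u_i)+\kappa\sum_i\Big(h_i-\frac pn\Big)u_i,\qquad T_A=\Big\{u\in V_0:\sum_iG(u_i)\le Aph\Big\}.$$

**Lemma 1** *Suppose (C1)–(C3) hold. There is a random $v_1\in V_0$ with $|v_1-v_0|^2=O_p(ph)$ and $\|v_1\|_\infty=o_p(1)$ such that, for every fixed $A$,*

$$\sup_{u\in T_A}\big|Q_n(\mu_0+v_1+u)-Q_n(\mu_0+v_1)-L_n(u)\big|=o_p(ph).$$

The function $L_n$ is nonrandom, and $T_A$ may contain vectors with diverging coordinates. The lemma first yields a representation of the estimator in a loss of linear growth.

**Theorem 1** *Suppose (C1)–(C3) hold, and let $r=\hat\mu-\mu_0-v_0$. Then $\sum_i\min(r_i^2,|r_i|)=O_p(ph)$.*

Since $|v_0|^2$ is of order $p$, the classical theory can fail only through large coordinates of $r$. The next theorem bounds their contribution. Put

$$\lambda_n=ph\,(h-p/n)^2 .$$

**Theorem 2** *Suppose (C1)–(C3) hold. Then*

$$1-o_p(1)\le\frac{12\tau^2}{p}\,|\hat\mu-\mu_0|^2\le1+\frac3{16}\kappa^4\lambda_n+o_p(1+ph^3). \tag{3}$$

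## 3 Efficiency relative to least squares

### 3.1 The worst-case efficiency

The upper bound in (3) is attained, with its constant.

**Theorem 3** *Suppose (C1) holds, and let $n,p,h$ satisfy $p\to\infty$, $h\ge p^{-1/2}$, $h\log^9p\to0$ and $\limsup p/(nh)<1$. There are designs of dimension $p$ with leverages at most $h$ such that, for $\mu\in V$,*

$$\frac{12\tau^2}{p}\,|\hat\mu-\mu_0|^2=1+\frac3{16}\kappa^4\lambda_n+o_p(1+ph^3).$$

The extremal design is close to a one-way layout. It has $p$ groups of size about $1/h$ with free means, and one large reference group. In one further group of size about $1/h$, the mean is a small multiple of the sum of the $p$ free means. For $\kappa\neq0$ and $ph^2\to\infty$, the rank fit in that group is wrong by an amount of order $ph^2$. The LS fit there has variance at most $h\sigma^2$.

For $\sigma^2<\infty$, define

$$\mathrm{Eff}_n=\frac{|\hat\mu_{LS}-\mu_0|^2}{|\hat\mu-\mu_0|^2},\qquad e_\lambda(F)=\frac{12\sigma^2\tau^2}{1+3\lambda\kappa^4/16}.$$

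**Corollary 1** *Suppose (C1) holds, $\sigma^2<\infty$, $\mu\in V$ and $p\to\infty$. Consider all sample sizes and all designs of dimension $p$ with leverages at most $h$.*

*(i) If $ph^3\to\lambda<\infty$, then $\mathrm{Eff}_n\ge e_\lambda(F)-o_p(1)$ for every sequence of designs. For some sequence, $\mathrm{Eff}_n\to e_\lambda(F)$ in probability.*

*(ii) Let $\kappa\ne0$. Then $\mathrm{Eff}_n\to12\sigma^2\tau^2$ in probability for every sequence of designs if and only if $ph^3\to0$.*

*(iii) If $\kappa\ne0$ and $ph^3\to\infty$, then $\mathrm{Eff}_n\to0$ in probability for some sequence of designs whose maximal leverage tends to zero.*

*Remark 2* If $h=cp/n$ with a fixed $c>1$, then $\lambda_n=c(c-1)^2p^4/n^3$. Thus even a bounded ratio of maximal to average leverage permits a loss of efficiency once $p$ reaches the order $n^{3/4}$.

### 3.2 The Hodges–Lehmann bound

The ARE formula and its lower bound do not break down at the same point.

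**Corollary 2** *There is a constant $\lambda^*\in(1/2,\infty)$ with the following property. Over laws with finite variance that satisfy (C1), the infimum of $e_\lambda(F)$ equals $108/125$ for $\lambda\le\lambda^*$. It is strictly smaller for $\lambda>\lambda^*$, and it tends to zero as $\lambda\to\infty$.*

### 3.3 A safeguarded estimator

The loss in Theorem 3 belongs to the estimator and can be removed. Let $c_T(t)=\max\{-T,\min(t,T)\}$, let $\hat e=Y-\bar Y\mathbf 1-\hat\mu$, and define

$$\tilde\mu=P\{Y-c_T(\hat e)\}.$$

This estimator equals $\hat\mu$ when no residual exceeds $T$ in absolute value. Otherwise it adds the LS fit of the excesses.

**Theorem 4** *Suppose (C1)–(C3) hold and $\sigma^2<\infty$. If $T\to\infty$ and $Th\to0$, then $|\tilde\mu-\mu_0-v_0|^2=o_p(p)$. Hence the efficiency of $\tilde\mu$ tends in probability to $12\sigma^2\tau^2\ge0.864$, however large $ph^3$ is.*

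The correction gives up protection against gross outliers. If a fixed bound $\|\mu_0\|_\infty\le B-1$ is known, one can use $c_B(\hat\mu)$ instead. By Theorem 1 and $\|v_0\|_\infty=o_p(1)$, it has the same representation, and no finite variance is needed.

### 3.4 Varying coefficient models

Let $\mu_i=X_i^T\beta(U_i)$ and condition on the covariates, which are independent of the errors. Let $V$ be spanned by $\mathbf 1$ and the vectors $(X_{il}B_{lk}(U_i))_{i\le n}$. Then $\hat\mu$ is the centred fit of the rank-based spline estimator of Feng et al. (2015). Put $\mu^c=\mu-\bar\mu\mathbf 1$.

**Corollary 3** *Suppose (C1) holds, $\sigma^2<\infty$, $\max_ih_i=O(p/n)$ and $\|\Delta\|_\infty^2=O(p/n)$. If $p\to\infty$ and $p=o(n^{3/4})$, then*

$$|\hat\mu-\mu^c|^2=|\Delta|^2+\frac{p}{12\tau^2}\{1+o_p(1)\},\qquad |\hat\mu_{LS}-\mu^c|^2=|\Delta|^2+\sigma^2p\{1+o_p(1)\}.$$

*For $\tilde\mu$ as in Theorem 4, the first expansion holds under the weaker growth condition $p\log^9p=o(n)$.*

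The conditions on $h_i$ and $\Delta$ concern only the LS projection; see Huang et al. (2004) for its theory in this model. The number of covariates may diverge together with the number of knots. The two estimators share the same bias term, so the bound 0.864 applies to their total squared errors.

## 4 Numerical illustration

The table evaluates the constants in $e_\lambda$ from closed forms. The last column is $16/(3\kappa^4)$, the value of $\lambda$ at which the worst-case efficiency is halved.

| Error law | $12\sigma^2\tau^2$ | $\kappa$ | Halving value of $\lambda$ |
|---|---|---|---|
| Normal | $3/\pi=0.955$ | $0$ | none |
| Gumbel | $\pi^2/8=1.234$ | $-1/9$ | $34992$ |
| Lognormal | $3e^{3/2}(e-1)/\pi=7.354$ | $2\Phi(-1/\sqrt6)-1=-0.317$ | $529$ |

The halving values are large. For these laws, the limit theory supports the classical formula until $ph^3$ is considerable.

## 5 Discussion

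Our statements hold in probability and for a fixed error law. They do not bound expected losses, and they concern Wilcoxon scores without a penalty. When $\kappa=0$, Theorem 2 gives the classical efficiency for bounded $ph^3$, but it does not locate the next threshold. We expect that symmetric errors have no polynomial threshold, and have not proved this. Lemma 1 also suggests an analysis of penalized rank fits, in which the leverages of the selected model would take the place of the $h_i$.

## Appendix: Proofs of Theorems

Put $q=ph$, $\ell=\log p$, $\phi(t)=\min(t^2,|t|)$ and $w=v_0-\Delta$. By (C2), $qh\ge1$ and $\log(p/h)\le2\ell$. Constants $C$ may depend on $F$, on $A$ and on the constants in (C3).

Under (C1), $\psi'=2f$ and $G''$ are bounded and Lipschitz, and $\psi(\varepsilon_i)$ is uniform on $[-1,1]$. Moreover $G\asymp\phi$, and

$$E\psi(\varepsilon_1-t)=-G'(t),\qquad 0\le2\tau-G''(t)=\|f(\cdot+t)-f\|_{L_2}^2\le Ct^2. \tag{4}$$

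For $u\in T_A$ write $u=u'+u''$, where $u'$ retains the coordinates with $|u_i|\le1$. Then $|u'|^2\le Cq$ and $\|u''\|_1\le Cq$. Since $u=Pu$, $|Pe_i|\le\sqrt h$ and $|P_{ij}|\le h$, we have for all $x\in\mathbb R^n$

$$\sum_i|x_iu_i|\le C\big(|x|\sqrt q+\|x\|_\infty q\big),\qquad \|u\|_\infty\le Cqh . \tag{5}$$

Let $W_i$ be centred sub-Gaussian variables with variance proxies $Ch_i$. For $t^2\ge Ch$, a union bound and $\sum h_i=p$ give $\Pr(\max|W_i|>t)\le2(p/h)e^{-t^2/(Ch)}$. Hence

$$E\max_i|W_i|\le C\sqrt{h\ell}. \tag{6}$$

In particular $\|w\|_\infty=O_p(\sqrt{h\ell})$. Also $E|w|^2=O(p)$.

Besides the Efron–Stein, Hoeffding, symmetrization and contraction inequalities, we use four known results.

(T1) Let $W$ be a function of independent variables. Suppose that, at every point, the squares of the largest changes caused by altering one variable sum to at most $s$. Then $\Pr(|W-EW|>t)\le2e^{-t^2/(2s)}$ (Boucheron et al. 2013, Theorem 6.7).

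(T2) A point in the convex hull of vectors of length at most $R$ is within $R/\sqrt k$ of an average of $k$ of them (Maurey's lemma).

(T3) A Euclidean ball of radius $R$ in $V_0$ is covered by $\exp\{C(R\,E\|Pg\|_\infty/t)^2\}$ sup-norm balls of radius $t$, where $g$ is standard normal. This is the dual Sudakov inequality (Ledoux and Talagrand 1991, Sect. 3.3).

(T4) Let $Z$ be a sum of independent centred elements of a separable Hilbert space, each of norm at most $b$. Suppose $\operatorname{var}\langle g,Z\rangle\le s$ for all unit vectors $g$. Then $\|Z\|\le2E\|Z\|+C\sqrt{st}+Cbt$ with probability at least $1-e^{-t}$ (Klein and Rio 2005).

**Lemma 2** *Suppose (C1)–(C3) hold. There is $\zeta\in V_0$ with $|\zeta|^2=O_p(q)$ and $\|\zeta\|_\infty=o_p(1)$ such that, uniformly on $T_A$,*

$$\psi(\varepsilon-w)^Tu=\zeta^Tu-\kappa\sum_ih_iu_i+o(q).$$

*Proof* Let $z=\psi(\varepsilon-w)-\psi(\varepsilon)+2\tau w$ and $\zeta=P(z-Ez)$. Since $P\Delta=0$, we have $Pz=P\psi(\varepsilon-w)$.

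We first compute $Ez$. Write

$$w_i=y_i-\Delta_i+h_i\psi(\varepsilon_i)/(2\tau),$$

where $y_i$ is symmetric, independent of $\varepsilon_i$, and satisfies $Ey_i^2\le Ch_i$. Expand $\psi(\varepsilon_i-w_i)$ in the last summand. Using (4) and $E\psi\psi'=2\tau\kappa$, we obtain

$$Ez_i=EG'(y_i+\Delta_i)-2\tau\Delta_i-\kappa h_i+O(h_i\sqrt h).$$

By symmetry $EG'(y_i)=0$. By (4), the first two terms therefore sum to $O\{|\Delta_i|(h_i+\Delta_i^2)\}=O(h|\Delta_i|)$. So the vector $(Ez_i+\kappa h_i)_i$ has squared length $O(ph^2)=o(q)$ and sup norm $o(1)$. By (5), its inner product with $u$ is $o(q)$.

Next we bound $\zeta$. Let $a_i=2\tau-\psi'(\varepsilon_i-w_i)$. Altering $\varepsilon_j$ changes $w$ by $dPe_j$ for some $|d|\le1/\tau$. It therefore changes $z$ by

$$d\,\mathrm{diag}(a)Pe_j+R_j+O\{\min(1,|w_j|)+h_j\}e_j,\qquad |R_{ij}|\le CP_{ij}^2. \tag{7}$$

The $a_i$ are bounded, and the symmetric matrix $(P_{ij}^2)$ has row sums at most $h$. So for fixed $x$, the squared changes of $x^Tz$ sum to at most $C|x|^2$. Apply (T1) with $x=Pe_i$, and then (6). This gives $\|\zeta\|_\infty=O_p(\sqrt{h\ell})$.

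The Efron–Stein inequality and (7) give

$$E|\zeta|^2\le C\Big\{E\|P\,\mathrm{diag}(a)P\|_F^2+\sum_{i,j}P_{ij}^4+\sum_jh_j(Ew_j^2+h_j^2)\Big\}.$$

The last two terms are $O(q)$. For the first, note that $a_i=\{2\tau-\psi'(\varepsilon_i)\}+O(|w_i|)$. The variables in braces are independent, bounded and centred, so they contribute at most $C\sum h_i^2\le Cq$. The remainders contribute at most $C\sum h_iEw_i^2\le Cq$. □

Let $\rho(x)=E|x-\varepsilon_1|$, so that $\rho'=\psi$. Put

$$B(x,t)=\rho(x-t)-\rho(x)+\psi(x)t=\int_0^t\{\psi(x)-\psi(x-s)\}\,ds .$$

**Lemma 3** *Suppose (C1)–(C3) hold. Then*

$$\sup_{u\in T_A}\Big|\sum_i\{B(\varepsilon_i-w_i,u_i)-G(u_i)\}\Big|=o_p(q).$$

*Proof* Because $\psi'$ is bounded and Lipschitz, $|B(x-w_i,t)-B(x,t)|\le C|w_i|\phi(t)$. We may therefore replace $w$ by zero. The functions $b_i(t)=B(\varepsilon_i,t)-G(t)$ are independent and, by (4), centred. They satisfy $b_i(0)=0$ and $|b_i'(t)|\le C\min(|t|,1)$. We bound their sum scale by scale, as in sampling arguments for Huber-type losses (Jambulapati et al. 2024).

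Let $N(t)$ be the sup-norm covering number of $T_A$. We claim that

$$\log N(t)\le C\ell qh/\phi(t),\qquad 0<t\le Cqh. \tag{8}$$

Write $u=Pu'+Pu''$. The coordinates with $h_j<h/q$ contribute to $Pu''$ a vector of length at most $C\sqrt q$. There are at most $pq/h=p^2$ other coordinates. By (T2), their contribution is within $Cq\sqrt{h/k}$ of one of $(2p^2+1)^k$ fixed points. Take $k=\lceil qh/t\rceil$. Then $T_A$ is covered by $\exp(C\ell qh/t)$ Euclidean balls in $V_0$ of squared radius $Cq(1+t)$. By (T3) and (6), each is covered by $\exp\{C\ell qh(1+t)/t^2\}$ sup-norm balls of radius $t$. This proves (8).

Put $t_k=2^kh$. Choose a partition of unity $\chi_0,\dots,\chi_K$ on the range $|t|\le Cqh$ given by (5), with $K\le C\ell$. Let $\chi_k$ be $C/t_k$-Lipschitz. Let $\chi_0$ be supported in $|t|\le2h$, and let $\chi_k$ be supported in $t_k/2\le|t|\le2t_k$ for $k\ge1$.

The functions $b_i\chi_0$ are $Ch$-Lipschitz and vanish at zero. Let $\xi$ be a vector of independent random signs. By symmetrization, contraction, (5) and (6), the expected supremum for $k=0$ is at most

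$$Ch\,E\sup_{u\in T_A}|(P\xi)^Tu|\le Ch\big(\sqrt{pq}+q\sqrt{h\ell}\big)=o(q).$$

For $k\ge1$, the function $b_i\chi_k$ is bounded by $C\phi(t_k)$ and is $C\phi(t_k)/t_k$-Lipschitz. Any $u\in T_A$ has at most $Cq/\phi(t_k)$ coordinates in its support. Replacing $u$ by the nearest point of an $h^{1/4}t_k$-net in $T_A$ therefore changes the sum by at most $Ch^{1/4}q$. By Hoeffding's inequality and (8), the expected maximum over the net is at most

$$C\Big\{q\phi(t_k)\cdot\frac{\ell qh}{h^{1/2}\phi(t_k)}\Big\}^{1/2}=Cqh^{1/4}\ell^{1/2}.$$

Summing over $k$ gives $Cqh^{1/4}\ell^{3/2}=o(q)$. □

Let $F^x$ be the empirical distribution function of the coordinates of $\varepsilon-x$.

**Lemma 4** *Suppose (C1)–(C3) hold. Then*

$$\sup_{u\in T_A}n\,\Big|\,\|F^{w+u}-F\|_{L_2}^2-\|F^w-F\|_{L_2}^2\Big|=o_p(q).$$

*Proof* For nonrandom $x,y\in\mathbb R^n$, let

$$\xi_i(t)=I(\varepsilon_i\le t+x_i+y_i)-I(\varepsilon_i\le t+x_i).$$

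Define $D(x,y)=\sum E\xi_i$ and $Z(x,y)=\sum(\xi_i-E\xi_i)$, so that $n(F^{x+y}-F^x)=D+Z$.

By (C1), $\|F(\cdot+t)-F-tf\|_{L_2}\le C\phi(t)$ and $\|f(\cdot+t)-f\|_{L_2}\le C|t|$. So if $\sum y_i=0$, then

$$\|D(x,y)\|_{L_2}\le C\sum\phi(y_i)+C\sum|x_iy_i| .$$

Both $w$ and $u$ sum to zero. With (5) and $p/n\le h$, we obtain, uniformly on $T_A$,

$$n^{-1}\|D(0,w)\|_{L_2}^2=O_p(q),\qquad n^{-1}\|D(w,u)\|_{L_2}^2=O_p(qh). \tag{9}$$

Put $\theta=h^{1/3}$ and suppose $\|y\|_\infty\le\theta$. Since $\|\xi_i\|_{L_2}^2=|y_i|$, the summands of $Z$ have norm at most $2\sqrt\theta$, and $E\|Z\|_{L_2}^2\le n\theta$. For a unit vector $g$, the Cauchy–Schwarz inequality gives $E\langle g,\xi_i\rangle^2\le\|f\|_\infty y_i^2$. By (T4), with probability at least $1-e^{-t}$,

$$\|Z\|_{L_2}^2\le C(n\theta+|y|^2t+\theta t^2).$$

Apply this to all pairs with $x\in\{0,v-\Delta\}$ and $y\in\{c_\theta(v'),c_\theta(v'-\Delta)\}$. Here $v$ and $v'$ range over an $n^{-4}$-net of the ball of radius $n$ in $V_0$, and $t=Cp\log n$. Passing from the net to the whole ball changes $Z$ by at most $C/n$. Also $p\log^kn/n\le Ch\ell^k$ for $k=1,2$, because $n\ge p/h$. So with probability tending to one, for all such pairs,

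$$n^{-1}\|Z(x,y)\|_{L_2}^2\le C\{\theta+(1+|y|^2)h\ell+\theta q\ell^2\}. \tag{10}$$

With probability tending to one, $c_\theta(w)=w$. Then (10) gives $n^{-1}\|Z(0,w)\|_{L_2}^2=O_p(q\ell)$.

For $u\in T_A$ we have $|c_\theta(u)|^2\le Cq$, so (10) gives $n^{-1}\|Z(w,c_\theta(u))\|_{L_2}^2=O_p(q\theta\ell^2)$. Furthermore,

$$\|Z(w,u)-Z(w,c_\theta(u))\|_{L_2}\le2\sum_{|u_i|>\theta}|u_i|^{1/2}\le Cq\theta^{-3/2},$$

and $q^2\theta^{-3}/n\le qh$.

Finally, $nE\|F^0-F\|_{L_2}^2=\int F(1-F)<\infty$. Combining these bounds with (9) gives

$$n\|F^w-F\|_{L_2}^2=O_p(q\ell),\qquad \sup_{u\in T_A}n\|F^{w+u}-F^w\|_{L_2}^2=O_p(qh^{1/3}\ell^2).$$

The difference in the lemma is therefore $O_p(qh^{1/6}\ell^{3/2})$, which is $o_p(q)$ by (C2). □

*Proof of Lemma 1* Let $S,S'$ have distribution function $H$, let $R,R'$ have distribution function $F$, and let all four be independent. The energy identity (Székely and Rizzo 2013) states that

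$$2E|S-R|-E|S-S'|-E|R-R'|=2\|H-F\|_{L_2}^2 .$$

Taking $H=F^{w+u}$ gives

$$Q_n(\mu_0+v_0+u)=\sum_i\rho(\varepsilon_i-w_i-u_i)-\frac n2E|\eta|-n\|F^{w+u}-F\|_{L_2}^2 .$$

Since $\sum u_i=0$, Lemmas 2–4 yield, uniformly on each $T_A$,

$$Q_n(\mu_0+v_0+u)-Q_n(\mu_0+v_0)=L_n(u)-\zeta^Tu+o_p(q). \tag{11}$$

Let $a=\zeta/(2\tau)$ and $v_1=v_0+a$. As $|a|^2=O_p(q)$, we have $a+T_A\subset T_{A'}$ with arbitrarily high probability when $A'$ is large. Subtract (11) at $a$ from (11) at $a+u$. The result is $L_n(u)+o_p(q)$ plus

$$\sum_i\{G(a_i+u_i)-G(a_i)-2\tau a_iu_i-G(u_i)\}.$$

The $i$th term is at most $C|a_i|\phi(u_i)+Ca_i^2|u_i|$ in absolute value, because $G''$ is bounded and Lipschitz. By (5) and $\|a\|_\infty=o_p(1)$, the sum is $o_p(q)$. □

*Proof of Theorem 1* Let $d_i=\kappa(h_i-p/n)$. Then

$$\|d\|_\infty\le h,\qquad |d|^2\le\kappa^2p(h-p/n)\le q. \tag{12}$$

For small $h$ we have $|d_it|\le G(t)/2+Cd_i^2$, with $C$ depending only on $F$. So for a large fixed $A$, $L_n\ge q$ on the boundary of the convex body $T_A$.

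Put $\hat u=\hat\mu-\mu_0-v_1$. By Lemma 1 and the convexity of $Q_n$, with probability tending to one every minimizer satisfies

$$\hat u\in T_A,\qquad L_n(\hat u)\le\inf_{T_A}L_n+o_p(q). \tag{13}$$

The theorem follows, because $r=\hat u+v_1-v_0$ and $|v_1-v_0|^2=O_p(q)$. □

*Proof of Theorem 2* The quadratic form $|v_0|^2$ has mean $p/(12\tau^2)$ and variance $O(p)$. By (5), $v_1^T\hat u=o_p(p)$. Therefore

$$|\hat\mu-\mu_0|^2=p/(12\tau^2)+|\hat u|^2+o_p(p), \tag{14}$$

which gives the lower bound.

Fix $s\in(0,1/2)$ and let $\Gamma(t)=tG'\{(1-s)t\}\ge0$. Convexity gives $G(t)-G\{(1-s)t\}\ge s\Gamma(t)$. Comparing $\hat u$ with $(1-s)\hat u$ in (13), we obtain

$$\sum_i\{\Gamma(\hat u_i)+d_i\hat u_i\}\le o_p(q). \tag{15}$$

Choose $0<\delta<1<M$ such that $\Gamma(t)\ge2\tau(1-2s)t^2$ for $|t|\le\delta$, and $\Gamma(t)\ge(1-s)|t|$ for $|t|>M$. A term of (15) with $|\hat u_i|\le\delta$ is at least $-d_i^2/\{8\tau(1-2s)\}$. Over the other terms, $\sum|d_i\hat u_i|=O(hq)=o(q)$.

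Let $u^*$ retain the coordinates of $\hat u$ that exceed $M$ in absolute value. By (12) and (15),

$$\|u^*\|_1\le\frac{\kappa^2p(h-p/n)}{8\tau(1-s)(1-2s)}+o_p(q).$$

Since $\hat u=P\hat u$,

$$|\hat u|\le|Pu^*|+|\hat u-u^*|\le\sqrt h\,\|u^*\|_1+C\sqrt{Mq}.$$

Square this inequality and let $s\to0$. The result is

$$|\hat u|^2\le\frac{\kappa^4p\lambda_n}{64\tau^2}+o_p(p+p^2h^3),$$

and (14) completes the proof. □

*Proof of Theorem 3* Let $b=\lceil1/h\rceil$. Divide the observations into groups $J_0,J_1,\dots,J_p$ of size $b$ and a reference group of size $N=n-(p+1)b$. Let $V_0$ consist of the vectors that

- equal an arbitrary number $\theta_j$ on $J_j$, for $1\le j\le p$;
- equal $|\kappa|(2b)^{-1}\sum_j\theta_j$ on $J_0$;
- are constant on the reference group and have total sum zero.

This space has dimension $p$. Passing to subsequences, we may assume that $N/n\to\omega\in(0,1]$. Then $p/(nh)\to1-\omega$ and $\lambda_n\sim\omega^2ph^3$.

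Recall that $h_i=\sup_{v\in V_0\setminus\{0\}}v_i^2/|v|^2$. So the leverages are at most $1/b\le h$ on each $J_j$, and at most $1/N\le h$ on the reference group. By symmetry they have a common value on $J_1,\dots,J_p$. The choice $\theta=e_1-\mathbf 1/p$ shows that this value is at least $(1-1/p)/b$.

If $\kappa=0$ or $ph^2$ is bounded, Theorem 2 already gives the assertion. So assume that $\kappa\ne0$ and $p/b^2\to\infty$.

For $u\in V_0$ put $x=(b/p)\sum_j\theta_j$. Then $u$ equals $|\kappa|px/(2b^2)$ on $J_0$ and $-\{1+o(1)\}px/N$ on the reference group. Also $\sum h_iu_i=\{1+o(1)\}px/b$. By Jensen's inequality, $x$ is bounded on $T_A$, and

$$\frac bpL_n(u)\ge b^2G\Big(\frac xb\Big)+\frac{b^2}pG\Big(\frac{|\kappa|px}{2b^2}\Big)+\frac{bN}pG\Big(\{1+o(1)\}\frac{px}N\Big)+\{1+o(1)\}\kappa x,$$

with equality when all the $\theta_j$ are equal.

We have $pb/N\to(1-\omega)/\omega$ and $p/N\to0$. So the right side converges, uniformly for bounded $x$, to

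$$\tau x^2/\omega+|\kappa||x|/2+\kappa x .$$

This strictly convex function has its minimum at $x^*=-\omega\kappa/(4\tau)$. The vector with all $\theta_j=x^*/b$ lies in $T_A$ for large $A$. As $p/b\sim q$, (13) forces the value $\hat x$ belonging to $\hat u$ to converge to $x^*$ in probability. The group $J_0$ alone then gives

$$|\hat u|^2\ge b\Big(\frac{\kappa p\hat x}{2b^2}\Big)^2=\{1+o_p(1)\}\frac{\kappa^4\omega^2p^2h^3}{64\tau^2}.$$

Together with (14) and Theorem 2, this proves the theorem. □

*Proof of Corollary 1* Centre the errors and write $|P\varepsilon|^2=\sum h_i\varepsilon_i^2+\sum_{i\ne j}P_{ij}\varepsilon_i\varepsilon_j$. The first sum is $\sigma^2p+o_p(p)$ by the weak law for weighted averages. The second has variance at most $2\sigma^4p$. Hence $|\hat\mu_{LS}-\mu_0|^2=\sigma^2p+o_p(p)$.

If $ph^3$ is bounded, (C2) holds with $\max(h,p^{-1/2})$ in place of $h$. Theorem 2 then gives the bound in (i), the convergence in (i) when $\lambda=0$, and sufficiency in (ii). For $\lambda>0$, Theorem 3 with $p/(nh)\to0$ gives attainment.

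If $ph^3\ge\lambda>0$ along a subsequence, apply (i) with the smaller bound $(\lambda/p)^{1/3}$. This proves necessity in (ii). For (iii), apply Theorem 3 with the bound $\min(h,p^{-1/4})$ and sufficiently large $n$. □

*Proof of Corollary 2* Standardize $F$ to mean zero and variance one. Let $f_0=3(4\sqrt5)^{-1}(1-x^2/5)_+$ be the extremal density of Hodges and Lehmann (1956), with distribution function $F_0$. It satisfies (C1), has $\kappa=0$, and has $\tau_0=3/(5\sqrt5)$, so that $12\tau_0^2=108/125$.

The density $f_0$ dominates the untruncated parabola, whence $\int ff_0\ge\tau_0$. It follows that $\delta^2:=\|f-f_0\|_{L_2}^2\le\tau-\tau_0$. Also

$$\|F-F_0\|_\infty\le\int(f_0-f)_+\le(2\sqrt5)^{1/2}\delta .$$

Therefore

$$|\kappa|\tau\le\int|f^2-f_0^2|+2\tau_0\|F-F_0\|_\infty\le4.2\sqrt\tau\,\delta,$$

and so

$$\kappa^4\le\kappa^2\le18(\tau/\tau_0-1)\le9\{(\tau/\tau_0)^2-1\}.$$

Define $\lambda^*$ as the infimum of $16\{(\tau/\tau_0)^2-1\}/(3\kappa^4)$ over the standardized laws under consideration that have $\kappa\ne0$. Then $16/27\le\lambda^*<\infty$. By construction, $e_\lambda(F)\ge108/125$ for all $F$ exactly when $\lambda\le\lambda^*$, and $F_0$ gives equality. For any one law with $\kappa\neq0$, $e_\lambda(F)\to0$ as $\lambda\to\infty$. □

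*Proof of Theorem 4* We may assume $E\varepsilon_1=0$. Then

$$\tilde\mu-\mu_0=P\varepsilon-Pc_T(\hat e),\qquad \hat e=\varepsilon-w-r-\bar\varepsilon\mathbf 1 .$$

The function $c_T$ is 1-Lipschitz and bounded by $T$. By Theorem 1,

$$|c_T(\hat e)-c_T(\varepsilon-w)|^2\le CT\sum_i\phi(r_i)+2n\bar\varepsilon^2=o_p(p).$$

When $\|w\|_\infty\le1$, the $i$th coordinate of $c_T(\varepsilon-w)-c_T(\varepsilon)+w$ is at most $|w_i|I(|\varepsilon_i|>T-1)$ in absolute value. By the decomposition of $w_i$ in Lemma 2, the squares of these bounds have expected sum at most

$$C\sum_i(h_i+\Delta_i^2)\Pr(|\varepsilon_1|>T-1)=o(p).$$

Since $Pw=v_0$, the vector $\tilde\mu-\mu_0$ equals $v_0+P\{\varepsilon-c_T(\varepsilon)\}$ up to an error of squared length $o_p(p)$. Finally, $P\mathbf 1=0$ gives

$$E|P\{\varepsilon-c_T(\varepsilon)\}|^2=p\operatorname{var}\{\varepsilon_1-c_T(\varepsilon_1)\}=o(p).\qquad\square$$

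*Proof of Corollary 3* Take $h=\max(Cp/n,p^{-1/2})$. Then (C2) and (C3) hold, and $ph^3\to0$ when $p=o(n^{3/4})$. Since $\mu^c=\mu_0+\Delta$ and $\Delta\perp V_0$, the assertions follow from Theorems 2 and 4 and the LS calculation in the proof of Corollary 1. □
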